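# Majority Votes of Fair and Private Classifiers: the Quadratic Price of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oneto, Donini, Pontil, and Shawe-Taylor define a stable and private posterior and bound the risk and the fairness of its Gibbs classifier. We ask how far such guarantees can be extended to the majority vote, the deterministic counterpart of that classifier. We consider $n$ samples, $N$ classifiers, two groups whose positive examples each have probability at least $1/4$, and any deterministic rule that maps the sample to a posterior on the class. For $100\ln n\le\ln N\le n^{1/5}$ and a worst-case class, we prove that the minimax excess fairness-penalized risk of the vote of a $\beta$-stable posterior has order
$$\sqrt{\frac{\ln N}{n}}+\min\Big\{1,\frac{\ln N}{\beta^2n}\Big\}.$$
The same holds if one draw from the posterior must be $\beta$-differentially private. The Gibbs classifier pays only $\ln N/(\beta n)$. In the same setting, if $\beta=o(\sqrt{\ln N/n})$ and the Gibbs classifier is uniformly consistent, the vote is almost maximally unfair on some distribution under which every voter is exactly fair. The lower bound rests on an isoperimetric inequality for the points of the Boolean cube where three colours meet.

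*Keywords:* Algorithmic Fairness, Majority Vote, Randomized Classifier, PAC-Bayes, Algorithmic (Distribution) Stability, Differential Privacy, Minimax Lower Bounds

## 1. Introduction

A posterior distribution over classifiers can be used in three ways. The Randomized (Gibbs) Classifier (RC) draws a new classifier for each prediction. A Randomized Learning Algorithm (RLA) draws one classifier and releases it. The Bayes Classifier (BC) takes the weighted majority vote. Only the last makes decisions that do not depend on a coin toss, which matters when the decisions concern people.

Oneto et al. [1] study all three. Building on [2, 3], they add an Equal Opportunity [4] penalty to the Boltzmann posterior and analyze the result through PAC-Bayes theory, Algorithmic Stability (AS), and Differential Privacy (DP). Their summary table lists both the RC and the BC as accurate and fair. Their theorems, however, say only one thing about the BC: its risk is at most twice that of the RC.

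The risk of the vote has a long literature. The factor two [5] can be refined using the disagreement of the voters [6], and votes with exponential or Bayesian weights are analyzed in [7, 8]. As for fairness, it is known that combining fair classifiers [9] or thresholding a randomized one [10] can destroy it. Recent works bound the fairness gap of crowdsourced votes [11] and give PAC-Bayes certificates for the fairness of a given vote [12]. They do not ask whether some stable posterior always has a good vote.

The cost of stability is well understood for randomized predictors. Among $N$ classifiers, the exponential mechanism [13] attains stability or privacy $\beta$ with additional error $O(\ln N/(\beta n))$. For stable prediction this order is optimal up to logarithms [14, 15]. Stability constraints in estimation are studied in [16], and the arbitrariness of specific private mechanisms in [17].

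In this paper we determine the cost of stability for the BC, for two groups of constant probability. We first show that the vote of the posterior of [1] can be unfair at every temperature, whenever the fairness weight is at least one. We then allow every deterministic rule for choosing a posterior on the class. For a worst-case class with $100\ln n\le\ln N\le n^{1/5}$, the additional error of the best rule has order $\min\{1,\ln N/(\beta^2n)\}$. A new private posterior attains this order.

To our knowledge, the closest lower bounds are those of [14, 15], and ours differs in three respects. First, it concerns the vote, and it is quadratic rather than linear in $1/\beta$. Second, it holds on distributions where every classifier in the class is exactly fair, so that any unfairness is created by voting. Third, the obstruction is topological. Barring a tie, a vote between two classifiers simply follows the heavier one, so the vote can go wrong only where at least three classifiers share the weight. We show that a stable posterior cannot make such samples rare.

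Several ideas are borrowed. Locating a hard distribution by a fixed-point theorem follows Chase, Moran, and Yehudayoff [18]. Our inequality for triple points is a codimension-two relative of Talagrand's isoperimetric inequality [19]. Its proof adapts the filling method of Gromov [20] (see also [21] for colourings of grids), using the representation formula of [22] and a semigroup argument in the style of [23]. Further debts are noted where they arise.

Section 2 fixes the notation. Section 3 states the results, first for stable posteriors (Section 3.1) and then for private ones (Section 3.2). Section 4 concludes. Appendix A collects the known results that we use, and Appendix B contains the proofs. Table 1 lists the main abbreviations and symbols.

Table 1: Abbreviations and Symbols

| Symbol | Description |
|---|---|
| RC, $G_{\mathtt Q}$ | Randomized (Gibbs) Classifier |
| BC, $B_{\mathtt Q}$ | Bayes Classifier (majority vote) |
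| RLA | Algorithm that releases one draw from $\mathtt Q$ |
| AS, DP | Algorithmic Stability, Differential Privacy |
| $n$, $N$ | Number of samples, number of classifiers |
| $R$, $F$, $J$ | Risk, fairness gap, $R+\lambda F$ |
| $\beta$ | Stability or privacy parameter |

## 2. Preliminaries

An example is $z=(x,s,y)\in\mathcal Z=\mathcal X\times\{1,2\}\times\{\pm1\}$, where $s$ is the group. Let $\mathcal P$ be the set of distributions on $\mathcal Z$ with $\mathbb P\{s=g,y=+1\}\ge1/4$ for $g=1,2$. We write $d\in\mathcal Z^n$ for a dataset and $\boldsymbol D$ for an i.i.d. one. Two datasets are neighbours if they differ in one position.

As in [1], the hard loss of $f:\mathcal X\to\mathbb R$ is $\ell(f,z)=\mathbb 1\{yf(x)\le0\}$. For a fixed $\lambda\ge0$, define
$$R(f)=\mathbb E\,\ell(f,z),\qquad R_g(f)=\mathbb E[\ell(f,z)\mid s=g,y=+1],$$
$$F(f)=|R_1(f)-R_2(f)|,\qquad J(f)=R(f)+\lambda F(f).$$
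We call $f$ *exactly fair* if $F(f)=0$. Hats denote empirical versions.

Let $\mathcal H=\{h_1,\dots,h_N\}$, $N\ge2$, be a class of $\{\pm1\}$-valued classifiers, and put $R^*=\min_jR(h_j)$ and $J^*=\min_jJ(h_j)$. For a distribution $\mathtt Q$ on $\mathcal H$, the risks $R$ and $R_g$ of the RC $G_{\mathtt Q}$ are the $\mathtt Q$-averages of those of the $h_j$. The BC is $B_{\mathtt Q}=\sum_j\mathtt Q(j)h_j$.

A *posterior* is any deterministic map $d\mapsto\mathtt Q_d$ into distributions on $\mathcal H$.

- It is **$\beta$-stable** if $|\mathbb E_{h\sim\mathtt Q_d}\ell(h,z)-\mathbb E_{h\sim\mathtt Q_{d'}}\ell(h,z)|\le\beta$ for all neighbours $d,d'$ and all $z$.
- It is **$\beta$-DP** if $\mathtt Q_d(j)\le e^\beta\mathtt Q_{d'}(j)$ for all neighbours and all $j$.

The leave-one-out stability of [1] implies ours with twice the constant. DP refers to the RLA, not to the vote. A $\beta$-DP posterior moves by at most $1-e^{-\beta}$ in total variation, so it is $\beta$-stable.

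The posterior of [1], taken with respect to the counting measure, is
$$\mathtt Q_d(j)\propto\exp\big(-\gamma[\widehat R_d(h_j)+\lambda\widehat F_d(h_j)]\big).\tag{1}$$

Our lower bounds use the *coordinate class* $\mathcal H_N$, in which $\mathcal X=\{\pm1\}^N$ and $h_j(x)=x_j$. Testing stability at a point where only $h_j$ errs gives
$$|\mathtt Q_d(j)-\mathtt Q_{d'}(j)|\le\beta\quad\text{for all }j\text{ and all neighbours }d,d'.\tag{2}$$
Several results assume $n\ge2$ and
$$100\ln n\le\ln N\le n^{1/5},\tag{3}$$
which forces $n>10^9$. We make no attempt to optimize constants. The letters $c,C$ denote positive absolute constants, and $C_\lambda$ depends only on $\lambda$.

## 3. Fair and Private Majority Votes

In this section we compare the BC with the two randomized uses of the same posterior. Table 2 summarizes the comparison.

Table 2: Summary of Section 3, for $\mathcal H_N$ under Eq. (3), with $\theta=\sqrt{\ln N/n}$.

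| | RC and RLA | BC |
|---|---|---|
| Best excess over $J^*$ | $O(\theta+\theta^2/\beta)$ | $\Theta(\theta+\min\{1,\theta^2/\beta^2\})$ |
| Excess can vanish | if $\beta\gg\theta^2$ | if and only if $\beta\gg\theta$ |
| Excess can be $O(\theta)$ | if $\beta\gtrsim\theta$ | if and only if $\beta\gtrsim\sqrt\theta$ |
| Reference | Theorem 5 | Theorem 6 |

### 3.1. Majority Votes of Stable Posteriors

One might hope to make the vote of Eq. (1) fair by lowering the temperature or raising the penalty. Neither works.

**Theorem 1.** *Let $\kappa>0$ and $\mathcal H=\mathcal H_n$. There are distributions in $\mathcal P$, one for each $n$, under which every $h_j$ is exactly fair and, with probability tending to one, the posterior of Eq. (1) satisfies*
$$F(B_{\mathtt Q_{\boldsymbol D}})\ge\tfrac12-\kappa\quad\text{simultaneously for all }\gamma\ge0,\ \lambda\ge1.$$

The proof is in Appendix B.1. Many classifiers tie at the corner of the absolute value in $\widehat F_d$, and no temperature separates them.

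To treat arbitrary posteriors we need a geometric fact. Consider a colouring $V:\{\pm1\}^n\to\{0,1,\dots,N\}$. For a set $T$ of colours, let $p_T$ be the probability that every colour of $T$ occurs within Hamming distance two of a uniformly random point.

**Theorem 2.** *Let $M\ge6$, and suppose that $\mathbb P\{V=j\}\le e^{-M}/(128n^2)$ for every $j\ge1$. Then*
$$\frac12\le\mathbb P\{V=0\}+C\sqrt{\frac nM}\sum_{j\ge1}p_{\{0,j\}}+C\,\frac nM\sum_{|T|=3}p_T.$$

The proof is in Appendix B.2.

Note that, if colour $0$ is unused, the theorem gives $\sum_{|T|=3}p_T\ge cM/n$. Ordinary isoperimetry gives density at least $c\sqrt{M/n}$ for the points where two colours meet. Triple points, counted with multiplicity, therefore have at least the square of that density.

Applying Theorem 2 to a colouring of datasets gives the main lower bound.

**Theorem 3.** *Assume Eq. (3) and $0<\beta\le1/(5\ln N)$, and let $\psi=\min\{1,\ln N/(\beta^2n)\}$. For every $\beta$-stable posterior on $\mathcal H_N$ there is a distribution in $\mathcal P$ under which every $h_j$ is exactly fair and*
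$$\mathbb E\,R(B_{\mathtt Q_{\boldsymbol D}})-R^*\ge c\,\psi,\tag{4}$$
$$\mathbb E\,F(B_{\mathtt Q_{\boldsymbol D}})\ge c\,\psi-\big(\mathbb E\,R(G_{\mathtt Q_{\boldsymbol D}})-R^*\big).\tag{5}$$

The proof is in Appendix B.3.

The last term of Eq. (5) cannot be dropped, since a posterior that ignores the data and selects $h_1$ has a fair vote. For a posterior whose RC attains the rate in Table 2, this term is $o(\psi)$ whenever $\theta^2\ll\beta\ll\sqrt\theta$.

When $\beta\ll\theta$, the unfairness approaches its largest possible value.

**Theorem 4.** *Let $n\to\infty$, with $N$ satisfying Eq. (3) and $\beta=o(\sqrt{\ln N/n})$. Consider $\beta$-stable posteriors on $\mathcal H_N$ such that $\sup_{\mathcal P}\big(\mathbb E\,J(G_{\mathtt Q_{\boldsymbol D}})-J^*\big)\to0$. Then, for every $\kappa>0$ and all large $n$, there is a distribution in $\mathcal P$ under which every $h_j$ is exactly fair and*
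$$\mathbb E\,F(B_{\mathtt Q_{\boldsymbol D}})\ge1-\kappa.$$

The proof is in Appendix B.4.

For groups of comparable size, the conditions on $\gamma$ and $\lambda$ in [1] amount to $\beta=O(n^{-1/2})$. Theorem 4 therefore covers every consistent posterior that is as stable as [1] requires. On the hard distribution its RC and its RLA are exactly fair. Its vote accepts almost all positive examples of one group and almost none of the other.

### 3.2. An Optimal Private Posterior

We now construct a posterior that matches Theorem 3. Assume $n\ge100\ln N$, since otherwise a point mass on $h_1$ satisfies the bounds below.

Split the dataset by position into two blocks of size $k=2\lfloor n/6\rfloor$ and a remainder of size $n_0\ge n/3$. On the remainder, compute the empirical value $\widetilde J_j$ of $J(h_j)$, replacing each group denominator $n_g$ by $\max\{n_g,n_0/8\}$. From block $l\in\{1,2\}$, keep only the vector $b^l\in\{0,1\}^k$ that marks the positive examples of group $1$.

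Fix words $\chi_1,\dots,\chi_N\in\{\pm1\}^k$ with zero coordinate sum and pairwise Hamming distance at least $k/4$. With $\eta=\beta/4$ and $\Gamma=n_0/(1+32\lambda)$, set
$$s^l_j=\tfrac12\langle\chi_j,b^l\rangle-\Gamma\widetilde J_j,\qquad O^l_j=\frac{e^{\eta s^l_j}}{\sum_{i\ne j}e^{\eta s^l_i}},\qquad \mathtt Q_d(j)\propto O^1_j+O^2_j.\tag{6}$$
Each block uses its own sampling noise to break ties. Adding *odds*, rather than probabilities, lets the more decisive block win the vote. The use of two independent partitions is suggested by Ostrand's covers in dimension theory [24].

**Theorem 5.** *For every class of $N$ classifiers and every $\beta\in(0,1]$, the posterior of Eq. (6) is $\beta$-DP. For every distribution in $\mathcal P$,*
$$\mathbb E\,J(B_{\mathtt Q_{\boldsymbol D}})-J^*\le C_\lambda\Big(\sqrt{\tfrac{\ln N}{n}}+\tfrac{\ln N}{\beta^2n}\Big),\tag{7}$$
$$\mathbb E\,J(G_{\mathtt Q_{\boldsymbol D}})-J^*\le\mathbb E\,\mathbb E_{h\sim\mathtt Q_{\boldsymbol D}}J(h)-J^*\le C_\lambda\Big(\sqrt{\tfrac{\ln N}{n}}+\tfrac{\ln N}{\beta n}\Big).\tag{8}$$
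*Moreover, except with probability $C\big(\sqrt{\ln N/n}+\ln N/(\beta^2n)\big)$, the vote makes the same predictions as a member of $\mathcal H$.*

The proof is in Appendix B.5.

Eq. (8) is the usual rate of the exponential mechanism, so the guarantee for the BC costs the RC and the RLA only a constant factor. The last statement bounds $\mathbb E\,F(B_{\mathtt Q_{\boldsymbol D}})$ when all voters are exactly fair.

Combining the two sections gives the minimax rate.

**Theorem 6.** *Assume Eq. (3), let $\beta\in(0,1]$, and let $\psi$ be as in Theorem 3. Then*
$$c\Big(\sqrt{\tfrac{\ln N}{n}}+\psi\Big)\le\inf_{\mathtt Q}\,\sup_{\mathcal P}\big(\mathbb E\,J(B_{\mathtt Q_{\boldsymbol D}})-J^*\big)\le C_\lambda\Big(\sqrt{\tfrac{\ln N}{n}}+\psi\Big),$$
*whether the infimum is over the $\beta$-stable or over the $\beta$-DP posteriors on $\mathcal H_N$.*

The proof is in Appendix B.6.

## 4. Discussion and Conclusions

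We have measured how far guarantees like those of [1] extend from randomized predictors to the majority vote. In the setting of Theorem 6, the price of stability or privacy rises from $1/\beta$ to $1/\beta^2$. At the stability level required in [1], no posterior with a uniformly consistent RC has a vote that is fair on every distribution.

The lower bounds concern deterministic rules and posteriors supported on $\mathcal H$. They do not cover a prior drawn at random after the distribution has been fixed. We have not determined the rate outside the range of Eq. (3), or its dependence on a vanishing minority group. Finally, Eq. (6) uses the order of the sample. The lower bounds hold with or without symmetry, but we do not know whether a symmetric posterior attains them.

## Appendix A. State-of-the-art results

Give $\{\pm1\}^n$ the uniform measure, and identify each function with its multilinear extension. Let $\partial_a$ be the partial derivative in coordinate $a$, let $|\nabla f|$ be the Euclidean norm of the gradient, and put $T_\rho f(\sigma)=f(\rho\sigma)$ and $\langle f,g\rangle=\mathbb E fg$.

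**Theorem 7** ([25, Chapters 9 and 10]). *For every $A\subseteq\{\pm1\}^n$, every $\rho\in[0,1]$, and every real function $f$ on the cube,*
$$\langle\mathbb 1_A,T_\rho\mathbb 1_A\rangle\le\mathbb P(A)^{2/(1+\rho)},\qquad \mathbb E\Big[f^2\ln\frac{f^2}{\mathbb Ef^2}\Big]\le2\,\mathbb E|\nabla f|^2.$$

**Theorem 8** ([26]). *Let a class have VC dimension $v\ge2$, and let $n\ge v$. For every learner, possibly randomized or improper, there is a distribution on which its expected risk exceeds the best risk in the class by at least $c\sqrt{v/n}$.*

## Appendix B. Proofs

### Appendix B.1. Proof of Theorem 1

We start with an estimate and a distribution that are used again later.

**Lemma 1.** *Let $w_j\ge0$ with $\sum_jw_j\le1$. Let $b_j$ be independent Bernoulli variables with means at most $q<1/2$, and put $\pi=\mathbb P\{\sum_jw_jb_j\ge1/2\}$. Then $\pi\le\max_jw_j/(1-2q)^2$. If $\max_jw_j\le0.46$, then also $\pi\le50q^2$.*

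*Proof.* The sum $S=\sum_jw_jb_j$ has mean at most $q$ and variance at most $\max_jw_j/4$, so the first bound is Chebyshev's inequality. For the second, $S\ge1/2$ implies
$$\sum_{i\ne j}w_iw_jb_ib_j\ge S(S-0.46)\ge1/50,$$
and the left side has mean at most $q^2$. □

For $0<q<1/2$, define $r$ by $(1-r)(1-q)=1/2$. Let $\nu_q$ be the following law on $\{\pm1\}^N$. With probability $r$, take $x=-\mathbf 1$. Otherwise take independent coordinates, each equal to $-1$ with probability $q$. Every coordinate is unbiased under $\nu_q$.

*Proof of Theorem 1.* Choose $q$ so that $r<\kappa$. The positive examples of each group have probability $1/4$. Their inputs follow $\nu_q$ in group $1$ and are uniform on $\{\mathbf 1,-\mathbf 1\}$ in group $2$. Negative examples have input $-\mathbf 1$. Thus $R_1(h_j)=R_2(h_j)=1/2$ for every $j$.

Let $n_1$ count the positive examples of group $1$, and let $n'$ count those drawn from the product component of $\nu_q$. Condition on everything except the inputs of these $n'$ examples. The numbers $K_j$ of errors of $h_j$ on them are independent $\mathrm{Bin}(n',q)$ variables. Up to a term that does not depend on $j$,
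$$\widehat R(h_j)+\lambda\widehat F(h_j)=\frac{K_j}{n}+\frac{\lambda}{n_1}|K_j-K^*|,\qquad K^*=n_1\widehat R_2-n_1+n',$$
where $\widehat R_2$ is common to all classifiers. Since $\lambda/n_1\ge1/n$, this function of $K_j$ attains its minimum over the integers at $\lfloor K^*\rfloor$ or $\lceil K^*\rceil$.

With probability tending to one, $n'\ge n/10$. Moreover,
$$K^*-qn'=n_1(\widehat R_2-\tfrac12)+(1-q)\big(n'-(1-r)n_1\big)=O_{\mathbb P}(\sqrt n).$$
By the de Moivre–Laplace local limit theorem, with probability tending to one both integers have binomial probability at least $n^{-2/3}$. Since $N=n$, with probability tending to one each of them is attained by at least $n^{1/4}$ classifiers.

On this event $\max_j\mathtt Q_{\boldsymbol D}(j)\le n^{-1/4}$ for all $\gamma\ge0$ and $\lambda\ge1$. Lemma 1 gives $R_1(B_{\mathtt Q_{\boldsymbol D}})\le r+n^{-1/4}/(1-2q)^2$, whereas $R_2(B_{\mathtt Q_{\boldsymbol D}})=1/2$. □

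### Appendix B.2. Proof of Theorem 2

Let $\sigma^a$ be $\sigma$ with coordinate $a$ flipped. Define
$$\mathcal Lf(\sigma)=\tfrac12\sum_a\big(f(\sigma)-f(\sigma^a)\big),\qquad \mathcal K=\int_0^1T_\rho\,d\rho.$$
Checking on monomials gives $\mathcal K=(\mathrm{Id}+\mathcal L)^{-1}$ and $\langle f,\mathcal Lf\rangle=\mathbb E|\nabla f|^2$.

For $\rho<1$, let $(\sigma,\tau)$ be $\rho$-correlated uniform points. Following [22], put $\xi_a=\sigma_a/(1+\rho\sigma_a\tau_a)$. Given $\tau$, the $\xi_a$ are independent and centred, with variance $1/(1-\rho^2)$ and $|\xi_a|\le1/(1-\rho)$. Direct computation gives
$$\mathbb E[\xi_af(\sigma)\mid\tau]=T_\rho\partial_af(\tau),\qquad \mathbb E[\xi_ag(\tau)\mid\sigma]=\sigma_a\,g(\rho\sigma),\tag{B.1}$$
for every $f$ and for every $g$ that does not depend on coordinate $a$.

The proof gains one factor $M^{-1/2}$ from each of the next two lemmas.

**Lemma 2.** *Let $U$ be a function on the cube, $t>0$, $A=\{U\ge t\}$, and $\Sigma=\{U>t/2\}$. Suppose that $\mathbb P(\Sigma)\le4\mathbb P(A)\le e^{-M}$, with $M\ge6$. Then there is a set $\Sigma'$ such that $\mathcal K\mathbb 1_{\Sigma'}\le500/M$ everywhere and*
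$$t\,\mathbb P(A)\le160\,M^{-1/2}\,\mathbb E\big[\mathbb 1_{\Sigma'}|\nabla U|\big].$$

*Proof.* Theorem 7 gives
$$\langle\mathbb 1_\Sigma,T_\rho\mathbb 1_\Sigma\rangle\le\mathbb P(\Sigma)\,e^{-M(1-\rho)/2}.\tag{B.2}$$
Hence $g=M\mathcal K\mathbb 1_\Sigma\ge0$ satisfies
$$\langle\mathbb 1_\Sigma,g\rangle\le2\mathbb P(\Sigma),\qquad \mathbb E|\nabla g|^2\le\langle g,(\mathrm{Id}+\mathcal L)g\rangle\le2M\,\mathbb P(\Sigma).$$
Define
$$f=(1-g/500)_+\cdot\min\{1,(2U/t-1)_+\},\qquad \Sigma'=\{f>0\}=\Sigma\cap\{g<500\}.$$

We first bound $u=\mathcal K\mathbb 1_{\Sigma'}$. At a maximum of $u$ we have $\mathcal Lu\ge0$, so $u\le(\mathrm{Id}+\mathcal L)u=\mathbb 1_{\Sigma'}$ there. A positive maximum is therefore attained in $\Sigma'$, where $u\le g/M<500/M$.

Next, let $\rho_0=1-6/M$. We have $\langle\mathbb 1_\Sigma,f\rangle\ge\mathbb P(A)-2\mathbb P(\Sigma)/500\ge\mathbb P(A)/2$. Since $f\le\mathbb 1_\Sigma$, Eq. (B.2) gives $\langle\mathbb 1_\Sigma,T_{\rho_0}f\rangle\le e^{-3}\mathbb P(\Sigma)\le\mathbb P(A)/4$. Therefore
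$$\frac{\mathbb P(A)}4\le\langle\mathbb 1_\Sigma,f-T_{\rho_0}f\rangle=\int_{\rho_0}^1\sum_a\langle T_\rho\partial_a\mathbb 1_\Sigma,\partial_af\rangle\,d\rho.$$

By Eq. (B.1) and Bessel's inequality, $\sum_a(T_\rho\partial_a\mathbb 1_\Sigma)^2\le1/(1-\rho)$ pointwise. Both factors of the $a$-th inner product are constant on each edge in direction $a$, and $\partial_af$ vanishes unless the edge has an endpoint in $\Sigma'$. After taking absolute values, restricting the expectation to $\Sigma'$ thus loses at most a factor two. By Cauchy–Schwarz,
$$\frac{\mathbb P(A)}4\le2\,\mathbb E[\mathbb 1_{\Sigma'}|\nabla f|]\int_{\rho_0}^1\frac{d\rho}{\sqrt{1-\rho}}\le\frac{10}{\sqrt M}\,\mathbb E[\mathbb 1_{\Sigma'}|\nabla f|].$$

Finally, $|\nabla f|\le(2/t)|\nabla U|+|\nabla g|/500$ and $\mathbb E[\mathbb 1_\Sigma|\nabla g|]\le\sqrt{2M}\,\mathbb P(\Sigma)\le6\sqrt M\,\mathbb P(A)$. The term involving $g$ contributes at most $\mathbb P(A)/8$, and the claim follows. □

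A *form* is a vector $\alpha=(\alpha_1,\dots,\alpha_n)$ of functions in which $\alpha_a$ does not depend on coordinate $a$. Its *curl* and its *potential* are
$$\omega_{ab}=\partial_a\alpha_b-\partial_b\alpha_a,\qquad \Phi(\sigma)=\int_0^1\sum_a\sigma_a\alpha_a(\rho\sigma)\,d\rho.$$
The potential is linear in $\alpha$ and satisfies $\mathbb E|\Phi|\le\sum_a\mathbb E|\alpha_a|$. If $\alpha=\nabla f$, then $\Phi=f-\mathbb Ef$.

**Lemma 3.** *Suppose that $|\omega_{ab}|\le\mathbb 1_\Omega$ for all $a,b$, that $1\le M\le n$, and that $\mathcal K\mathbb 1_{\Sigma'}\le500/M$ everywhere. Then*
$$\mathbb E\big[\mathbb 1_{\Sigma'}|\alpha-\nabla\Phi|\big]\le506\,nM^{-1/2}\,\mathbb P(\Omega).$$

*Proof.* Differentiate the multilinear function $\Phi$ and subtract the result from $\alpha_b(\sigma)=\int_0^1\frac{d}{d\rho}[\rho\,\alpha_b(\rho\sigma)]\,d\rho$. This gives
$$(\alpha_b-\partial_b\Phi)(\sigma)=\int_0^1\rho\sum_a\sigma_a\,\omega_{ab}(\rho\sigma)\,d\rho.$$
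Let $Y_b=\sum_a\xi_a\omega_{ab}(\tau)$ and $Y=(\sum_bY_b^2)^{1/2}$. Since $\omega_{ab}$ does not depend on coordinate $a$, Eq. (B.1) bounds the left side of the lemma by
$$\mathbb E_\tau\int_0^1\mathbb E[\mathbb 1_{\Sigma'}(\sigma)Y\mid\tau]\,d\rho.$$
The integral vanishes for $\tau\notin\Omega$, so fix $\tau\in\Omega$.

We have $\mathbb E[Y^2\mid\tau]\le n^2/(1-\rho)$. The range $\rho\ge1-1/M$ therefore contributes at most $2n/\sqrt M$.

For $\rho\le1-1/M$ we have $1/(1-\rho)\le n$, and hence
$$\mathbb E[Y^4\mid\tau]\le n\sum_b\mathbb E[Y_b^4\mid\tau]\le n^2\Big(\frac{3n^2}{(1-\rho)^2}+\frac{n}{(1-\rho)^3}\Big)\le\frac{4n^4}{(1-\rho)^2}.$$
Use $\mathbb 1_{\Sigma'}Y\le\Lambda\mathbb 1_{\Sigma'}+Y^4/\Lambda^3$ with $\Lambda=n\sqrt M$. This range contributes at most $\Lambda\,\mathcal K\mathbb 1_{\Sigma'}(\tau)+4n^4M/\Lambda^3\le504\,n/\sqrt M$. □

*Proof of Theorem 2.*

**Step 1: forms of the interfaces.** Let $V_a^\pm(\sigma)$ be the colour of $\sigma$ after coordinate $a$ is set to $\pm1$. For colours $i\ne j$, define
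$$\alpha^{ij}_a=\tfrac12\big(\mathbb 1\{V_a^-=i,V_a^+=j\}-\mathbb 1\{V_a^-=j,V_a^+=i\}\big),$$
with curl $\omega^{ij}$ and potential $\Phi^{ij}$. Since $\alpha^{ji}=-\alpha^{ij}$ and $\sum_{i\ne j}\alpha^{ij}=\nabla\mathbb 1_{\{V=j\}}$,
$$\Phi^{ji}=-\Phi^{ij},\qquad\sum_{i\ne j}\Phi^{ij}=\mathbb 1_{\{V=j\}}-\mathbb P\{V=j\}.\tag{B.3}$$

The quantity $4\omega^{ij}_{ab}$ is the net number of steps from colour $i$ to colour $j$ around a square in directions $a,b$. It is zero unless the square carries $i$, $j$, and a third colour. Thus $|\omega^{ij}_{ab}|\le\mathbb 1_{\Omega^{ij}}$ for sets $\Omega^{ij}$ with
$$\sum_{i\ne j}\mathbb P(\Omega^{ij})\le6\sum_{|T|=3}p_T,\tag{B.4}$$
where the sum on the left is over ordered pairs.

**Step 2: the potentials cannot all be nearly integers.** For $j\ge1$, put
$$U_j=|\Phi^{0j}|+\sum_{i\notin\{0,j\}}\operatorname{dist}(\Phi^{ij},\mathbb Z),\qquad u_j=\mathbb P\{U_j\ge1/4\}.$$
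Suppose that $U_j(\sigma)<1/4$ for every $j\ge1$, and let $m^{ij}$ be the integer nearest to $\Phi^{ij}(\sigma)$. Then $m^{0j}=0$ and $m^{ji}=-m^{ij}$. By Eq. (B.3), the integers $\sum_{i\ne j}m^{ij}$ and $\mathbb 1\{V(\sigma)=j\}$ differ by less than one, so they are equal. Summing over $j\ge1$ gives $0=\mathbb 1\{V(\sigma)\ne0\}$. Consequently,
$$1\le\mathbb P\{V=0\}+\sum_{j\ge1}u_j.\tag{B.5}$$

**Step 3: bounding $u_j$.** First,
$$\mathbb EU_j\le\sum_{i\ne j}\sum_a\mathbb E|\alpha^{ij}_a|=\sum_a\mathbb E|\partial_a\mathbb 1_{\{V=j\}}|\le n\,\mathbb P\{V=j\}.$$
Second, $\Phi^{ij}$ changes by $2\partial_a\Phi^{ij}$ along an edge, and $2\alpha^{ij}_a$ is an integer. Hence $|\partial_a\operatorname{dist}(\Phi^{ij},\mathbb Z)|\le|\alpha^{ij}_a-\partial_a\Phi^{ij}|$, and so
$$|\nabla U_j|\le|\alpha^{0j}|+\sum_{i\ne j}|\alpha^{ij}-\nabla\Phi^{ij}|.\tag{B.6}$$

The indices with $u_j\le\mathbb P\{V=j\}/2$ contribute at most $1/2$ to Eq. (B.5). Consider any other $j$. Its colour class is nonempty, since otherwise $U_j=0$. Thus $2^{-n}\le e^{-M}$ and $M\le n$.

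Choose $t\in(0,1/4]$ to maximize $t^2\mathbb P\{U_j\ge t\}$, and let $A=\{U_j\ge t\}$. Maximality gives $\mathbb P\{U_j>t/2\}\le4\mathbb P(A)$ and $t^2\mathbb P(A)\ge u_j/16$. By Markov's inequality,
$$\mathbb P(A)=\frac{(t\,\mathbb P(A))^2}{t^2\,\mathbb P(A)}\le\frac{16(\mathbb EU_j)^2}{u_j}\le32n^2\,\mathbb P\{V=j\}\le\frac{e^{-M}}4.$$
Lemma 2 therefore applies to $U_j$. Combining it with Eq. (B.6), Lemma 3, and $\mathbb E|\alpha^{0j}|\le\sqrt n\,p_{\{0,j\}}$ yields
$$u_j\le4t\,\mathbb P(A)\le C\sqrt{\frac nM}\,p_{\{0,j\}}+C\frac nM\sum_{i\ne j}\mathbb P(\Omega^{ij}).$$
Sum over these $j$ and use Eqs. (B.4) and (B.5). □

### Appendix B.3. Proof of Theorem 3

**Step 1: the hard distribution.** For $0<q<1/2$ and $\mu\in[0,1]^N$, draw an example as follows.

- With probability $1/4$, output $(x,1,+1)$ with $x\sim\nu_q$.
- With probability $1/4$, output $(-x,2,+1)$ with $x\sim\nu_q$.
- With probability $1/2$, output $(x,s,-1)$, where $s$ is uniform and the coordinates of $x$ are independent with $\mathbb P\{x_j=-1\}=q(1-\mu_j)$.

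This distribution belongs to $\mathcal P$. Every $h_j$ is exactly fair, and $R(h_j)=3/4-q(1-\mu_j)/2$.

The mean weight $\bar{\mathtt Q}_j(\mu)=\mathbb E\,\mathtt Q_{\boldsymbol D}(j)$ is a polynomial in $\mu$. Consider the map that sends each $\mu_j$ to $\mu_j+\bar{\mathtt Q}_j(\mu)-2/N$, clipped to $[0,1]$. By Brouwer's theorem it has a fixed point, and we fix such a $\mu$.

If $\mu_j>0$, then $\bar{\mathtt Q}_j\ge2/N$. The mean weights sum to one, so some $\mu_j$ is zero and $R^*=3/4-q/2$. Let $I=\{j:\mu_j<1\}$. Then
$$\mathbb E\,\mathtt Q_{\boldsymbol D}(j)\le2/N\quad\text{for all }j\in I.\tag{B.7}$$

For a distribution $w$ on $\mathcal H_N$ and independent Bernoulli($q$) variables $b_j$, put
$$\pi(w)=\mathbb P\Big\{\sum_jw_jb_j\ge\tfrac12\Big\},\qquad\pi'(w)=\mathbb P\Big\{\sum_{j\in I}w_jb_j>\tfrac12\Big\}.$$
We have $R_1(B_w)=r+(1-r)\pi(w)$ and $R_2(B_w)\ge1-R_1(B_w)$. On a negative example the vote is correct with probability at most $\pi'(w)$. Hence
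$$F(B_w)\ge\frac{q-\pi(w)}{1-q},\qquad R(B_w)-R^*\ge\frac{q-\pi'(w)}2,\qquad R(G_w)-R^*\ge\frac q2\sum_{j\notin I}w_j.\tag{B.8}$$

**Step 2: passing to a Boolean cube.** We use a double sample, as in [27]. Let $W=(Z_a^-,Z_a^+)_{a\le n}$ consist of $2n$ independent examples, and put $D_\sigma=(Z_a^{\sigma_a})_{a\le n}$. For uniform $\sigma$, the dataset $D_\sigma$ has the law of $\boldsymbol D$.

The next lemma shows that the classifiers of $I$ are rarely heavy even after conditioning on $W$. It relies on the principle that functional inequalities improve for functions with bounded ratios (compare [28]).

**Lemma 4.** *Let $0<t\le1$ and $0<\beta\le t/(2\ln N)$, and assume Eqs. (2) and (B.7). With probability at least $1-(5/t)^{8/7}N^{-1/56}$ over $W$,*
$$\mathbb P_\sigma\{\mathtt Q_{D_\sigma}(j)\ge t\}\le N^{-1/16}\quad\text{for all }j\in I.\tag{B.9}$$

*Proof.* Call $f:\mathcal Z^n\to(0,\infty)$ *regular* if $f(d)\le e\,f(d')$ for all neighbours. Write $\mathcal Mf(W)=\mathbb E_\sigma f(D_\sigma)$ and $p=7/4$. We claim that every regular $f$ satisfies
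$$\|\mathcal Mf\|_2\le\|f\|_p.\tag{B.10}$$

For $n=1$, normalize $\mathbb Ef=1$, so that $f\le e$, and let $v=\operatorname{Var}f$. Then $\|\mathcal Mf\|_2^p=(1+v/2)^{p/2}\le1+pv/4$. Taylor's formula gives
$$\mathbb Ef^p\ge1+\tfrac12p(p-1)e^{p-2}v\ge1+pv/4.$$

For larger $n$, let $\mathcal M_1$ average over the first pair $W_1$ only. It preserves regularity in the other coordinates. The induction hypothesis, Minkowski's integral inequality, and the case $n=1$ give, in this order,
$$\|\mathcal Mf\|_2\le\Big\|\,\|\mathcal M_1f\|_{L^p(Z_2,\dots,Z_n)}\Big\|_{L^2(W_1)}\le\Big\|\,\|\mathcal M_1f\|_{L^2(W_1)}\Big\|_{L^p(Z_2,\dots,Z_n)}\le\|f\|_p.$$

Now take $f_j(d)=\exp\big(-(t-\mathtt Q_d(j))_+/\beta\big)$, which is regular by Eq. (2). Separating the cases $\mathtt Q_d(j)\ge t/2$ and $\mathtt Q_d(j)<t/2$ shows that
$$\mathbb 1\{\mathtt Q_d(j)\ge t\}\le f_j(d)\le\min\{1,\ 2\mathtt Q_d(j)/t+1/N\}.$$
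For $j\in I$, Eqs. (B.7) and (B.10) give $\mathbb E(\mathcal Mf_j)^2\le(\mathbb Ef_j)^{8/7}\le(5/(tN))^{8/7}$. By Markov's inequality and a union bound, Eq. (B.9) fails with probability at most $N^{9/8}(5/(tN))^{8/7}$. □

**Step 3: often no classifier of $I$ dominates.** Let $\mathcal E$ be the set of datasets with $\max_{j\in I}\mathtt Q_d(j)\le0.46$. We show that
$$\mathbb P\{\boldsymbol D\in\mathcal E\}\ge c\,\psi.\tag{B.11}$$

Apply Lemma 4 with $t=0.4$. By Eq. (3), its conclusion holds with probability at least $1/2$, and we fix such a $W$. Put $M=(\ln N)/32$. Then $M\ge6$, $N^{-1/16}\le e^{-M}/(128n^2)$, and $\beta\le0.01$.

Draw independent thresholds $t_j$ uniformly from $[0.40,0.44]$. Let $V(\sigma)$ be the least $j\in I$ with $\mathtt Q_{D_\sigma}(j)\ge t_j$, and let $V(\sigma)=0$ if there is none. Theorem 2 applies to $V$ for every choice of thresholds.

Fix $\sigma$ and write $w=\mathtt Q_{D_\sigma}$. Within distance two of $\sigma$, each weight changes by at most $2\beta$. This has three consequences for the colours in that ball.

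- If a colour $j\ge1$ occurs, then $w_j\ge0.38$. At most two indices have such a weight.
- If colour $0$ occurs, then $D_\sigma\in\mathcal E$.
- If both $0$ and $j$ occur, then $|t_j-w_j|\le2\beta$. These events are independent over $j$, and each has probability at most $100\beta$.

In particular, the only possible triple consists of $0$ and the two heavy indices. Write $P=\mathbb P_\sigma\{D_\sigma\in\mathcal E\}$. On average over the thresholds,
$$\mathbb P\{V=0\}\le P,\qquad\sum_jp_{\{0,j\}}\le200\beta P,\qquad\sum_{|T|=3}p_T\le10^4\beta^2P.$$
Theorem 2 now gives $1/2\le P\,\big(1+C\beta\sqrt{n/M}+C\beta^2n/M\big)$, so $P\ge c\psi$. Averaging over $W$ proves Eq. (B.11).

**Step 4: conclusion.** Take $q=1/100$. We always have $\pi'(w)\le q$. Indeed, if the indices are assigned independently and uniformly to $100$ classes, at most one class has weight above $1/2$. The excess risk of the vote is therefore nonnegative on every dataset.

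On $\mathcal E$, Lemma 1 gives $\pi'\le q/2$, so by Eq. (B.8) this excess is at least $q/4$. Together with Eq. (B.11), this proves Eq. (4).

For Eq. (5), consider a dataset in $\mathcal E$. If all weights are at most $0.46$, then $\pi\le q/2$ and $F(B_w)\ge q/2$. Otherwise some $j\notin I$ has weight above $0.46$, and $R(G_w)-R^*\ge0.23q$. Both quantities are always nonnegative, so their sum is at least $0.23q\,\mathbb 1_{\mathcal E}$. Take expectations. □

The large risks in this construction are not essential. Replacing the input by $y\mathbf 1$ with a fixed probability $1-\delta$ multiplies every risk and every fairness gap by $\delta$, and the rest of the argument is unchanged.

### Appendix B.4. Proof of Theorem 4

*Proof.* Choose $q<1/2$ with $q/(1-q)>1-\kappa$, and use the distribution of Step 1 of Appendix B.3. Since all voters are exactly fair, $J(G_w)-J^*=R(G_w)-R^*$. Consistency and Eq. (B.8) then give $\sum_{j\notin I}\mathtt Q_{\boldsymbol D}(j)\to0$ in probability.

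Fix $t\in(0,1)$. By Eq. (3), $\beta\ln N\to0$, so Eq. (B.9) holds with probability tending to one. For such a $W$ and for $j\in I$, put $f_j(\sigma)=(\mathtt Q_{D_\sigma}(j)-t)_+$. Its support has measure at most $N^{-1/16}$. Jensen's inequality, Theorem 7, and Eq. (2) give
$$\frac{\ln N}{16}\,\mathbb Ef_j^2\le\mathbb E\Big[f_j^2\ln\frac{f_j^2}{\mathbb Ef_j^2}\Big]\le2\,\mathbb E|\nabla f_j|^2\le n\beta^2\,\mathbb P\{f_j>0\}.$$
At most $1/t$ of the $f_j$ are positive at any point. Therefore
$$\mathbb P_\sigma\Big\{\max_{j\in I}\mathtt Q_{D_\sigma}(j)\ge2t\Big\}\le\frac{16\,n\beta^2}{t^3\ln N}\to0.$$

Since $t$ is arbitrary, $\max_j\mathtt Q_{\boldsymbol D}(j)\to0$ in probability. Lemma 1 gives $\mathbb E\,\pi(\mathtt Q_{\boldsymbol D})\to0$, and Eq. (B.8) completes the proof. □

### Appendix B.5. Proof of Theorem 5

*Proof.* Write $\theta=\sqrt{\ln N/n}$.

**The words exist.** By Hoeffding's inequality, a Hamming ball of radius $k/8$ occupies at most a fraction $e^{-k/16}$ of $\{\pm1\}^{k/2}$. Since $k\ge n/4\ge16\ln N$, a greedy choice gives $N$ words $v_j$ at pairwise distance at least $k/8$. Take $\chi_j=(v_j,-v_j)$.

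**Privacy.** Changing one example changes the empirical risk by at most $1/n_0$ and each truncated group risk by at most $16/n_0$. Every score therefore changes by at most one. Each $O_j^l$ changes by a factor of at most $e^{2\eta}$, and $\mathtt Q_d(j)$ by a factor of at most $e^{4\eta}=e^\beta$.

**Anti-concentration in one block.** Condition on the remainder and drop the index $l$. Put
$$w_j=\frac{O_j}{1+O_j},\qquad g_j=\frac{\ln O_j}{\eta},\qquad X_j=\langle\chi_j,b\rangle,$$
and note that $\sum_jw_j=1$. The bits $b_a$ are independent, with a common mean $p\in[1/4,3/4]$. Since $\chi_j$ sums to zero, $X_j=\sum_a\chi_{ja}(b_a-p)$ and $\mathbb E\max_j|X_j|\le\sqrt{k\ln N}$. We use a monotonicity argument in the style of Kane [29].

Let $\Delta_a$ denote the value at $b_a=1$ minus the value at $b_a=0$. Consider the sum $e^{-\eta g_j}=\sum_{i\ne j}e^{\eta(s_i-s_j)}$, and let $m_a$ be the fraction of it that comes from indices with $\chi_{ia}\ne\chi_{ja}$. The distance condition gives $\sum_am_a\ge k/4$. Flipping $b_a$ multiplies exactly these terms by $e^{\pm\eta}$, and they decrease when $X_j$ increases. Hence
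$$\frac{m_a}2\le m_a\frac{1-e^{-\eta}}\eta\le\chi_{ja}\Delta_ag_j\le1.$$

Let $\varphi\ge0$ be nondecreasing and Lipschitz, and let $\varphi_*(u)$ be the essential infimum of $\varphi'$ on $[u-1,u+1]$. Then
$$\mathbb E[X_j\varphi(g_j)]=p(1-p)\sum_a\mathbb E[\chi_{ja}\Delta_a\varphi(g_j)]\ge\frac{3k}{128}\,\mathbb E\varphi_*(g_j).$$
Summing over $j$ gives
$$\mathbb E\sum_j\varphi_*(g_j)\le C\theta\,\max_b\sum_j\varphi(g_j).\tag{B.12}$$

We apply this twice, writing $O=\max_jO_j$ and $g=\max_jg_j$. First take $\varphi(u)=1/(1+e^{-\eta u})$. Then $\varphi(g_j)=w_j$ and $\varphi_*(g_j)\ge e^{-\eta}\eta\,w_j(1-w_j)$. Thus $\mathbb E(1-\max_jw_j)\le C\theta/\eta$, and Markov's inequality gives
$$\mathbb P\{O\le12\}\le C\theta/\eta.\tag{B.13}$$
Next, for $v\ge1$, take $\varphi(u)=\min\{3,(u-v+1)_+\}$. At most one $g_j$ is positive, so
$$\mathbb P\{v\le g\le v+1\}\le C\theta.\tag{B.14}$$

**Combining the blocks.** Let $j_l$ maximize $O^l_j$. Every other index has $w^l_j\le1/2$, and hence $O^l_j\le2w^l_j$. These other odds sum to at most two. If $|O^1-O^2|>4$, the leader with the larger odds therefore has posterior weight above $1/2$, and the vote agrees with it everywhere.

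Given the remainder, the two blocks are independent. If $|O^1-O^2|\le4$, then either both odds are at most $12$ or both exceed $8$. By Eq. (B.13), the first case has probability at most $C\theta^2/\eta^2$.

In the second case suppose, by symmetry, that $O^1\le O^2$. Then $g^1\ge1$ and $0\le g^2-g^1\le(4/\eta)e^{-\eta g^1}$. Applying Eq. (B.14) first to $g^2$ and then to $g^1$ bounds the probability by
$$C\theta\Big(1+\frac4\eta\,\mathbb E\big[e^{-\eta g^1};g^1\ge1\big]\Big)\le C\theta+\frac{C\theta^2}\eta\sum_{v=1}^\infty e^{-\eta v}\le C\Big(\theta+\frac{\theta^2}{\eta^2}\Big).$$
This proves the last statement of the theorem.

**Excess error.** Put
$$\zeta=2\max_j|\widetilde J_j-J(h_j)|+\Gamma^{-1}\max_{j,l}|X_j^l|.$$
A group denominator is truncated with probability at most $e^{-n_0/32}$. Hoeffding's maximal inequality then gives $\mathbb E\zeta\le C_\lambda\theta$. By the definition of the scores, for each $l$,
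$$J(h_j)-J^*\le\zeta+\Gamma^{-1}\big(\max_is^l_i-s^l_j\big).$$
Both leaders thus have excess at most $\zeta$. Since $J\le1+\lambda$ always, Eq. (7) follows.

The normalizing constant in Eq. (6) is at least one, so $\mathtt Q_d(j)\le\sum_l(\mathbb 1\{j=j_l\}+2w_j^l)$. Moreover,
$$\eta\sum_jw_j^l\big(\max_is_i^l-s_j^l\big)\le\sum_jw_j^l\ln(1/w_j^l)\le\ln N.$$
These bounds give the second inequality of Eq. (8). The first follows from the convexity of the absolute value. □

### Appendix B.6. Proof of Theorem 6

*Proof.* The upper bound follows from Theorem 5 and $J\le1+\lambda$. Since DP implies stability, it suffices to prove the lower bound for stable posteriors.

The class $\mathcal H_N$ has VC dimension $\lfloor\log_2N\rfloor$. Mix any distribution of $(x,y)$ in equal parts with the point mass at $(\mathbf 1,+1)$, and assign the group by an independent fair coin. The result lies in $\mathcal P$, every classifier is exactly fair under it, and the excess risk of every vote is halved. A sample from the mixture can be simulated from a sample of the original distribution. Theorem 8 therefore gives the lower bound $c\sqrt{\ln N/n}$.

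If $\beta\le1/(5\ln N)$, Eq. (4) gives the lower bound $c\psi$, because $J\ge R$ and $J^*=R^*$ on the distribution of Theorem 3. If $\beta>1/(5\ln N)$, then Eq. (3) gives
$$\psi\le\frac{25(\ln N)^3}{n}\le25\sqrt{\frac{\ln N}{n}},$$
and the first lower bound is enough. □
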